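\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\mm}{\mathsf m_2}
\newcommand{\dd}{\mathsf d}
\newcommand{\nn}{\mathsf n}
\newcommand{\law}{\mathcal L}
\newcommand{\adm}{\mathcal A}
\newcommand{\HF}{\mathcal H_F}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
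\allowdisplaybreaks

\title[Converse Lyapunov theorems for multiagent control systems]{Converse Lyapunov theorems for reachability in multiagent control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the asymptotic reachability of a probability measure can be certified by a Lyapunov function, for a multiagent system driven by a Lipschitz set-valued field with compact convex values. Uniform asymptotic reachability in the $2$-Wasserstein distance is equivalent to the existence of a proper Lyapunov function with exponential rate which is Lipschitz and semiconcave on bounded sets. If the field is also narrowly lower semicontinuous in the measure, no uniformity has to be assumed. Such a function then exists if and only if the target is narrowly reachable in a stable way along bounded trajectories, and a single remote agent can reduce its distance to the origin by a fixed factor in a fixed time. For narrowly continuous fields, a weak version of this criterion characterizes the systems and targets covered by the reachability theorem of Cavagnari and Quincampoix.
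\end{abstract}

\maketitle

\section{Introduction}

Consider a crowd of indistinguishable agents in $\R^d$. Its state at time $t$ is its distribution $\mu_t$, an element of the space $\PP$ of probability measures with finite second moment $\mm^2$. A set-valued map $F:\R^d\times\PP\rightrightarrows\R^d$ prescribes the motion on two scales.

\emph{- Microscopic scale.} The path of an agent satisfies $\dot x(t)\in F(x(t),\mu_t)$.

\emph{- Macroscopic scale.} The distribution is transported according to
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(x,\mu_t).
\end{equation}
Throughout the paper $F$ is Lipschitz and has compact convex values, as in \cite{JMQ}. The controller wants $\mu_t$ to approach a target $\bar\nu$ as $t\to\infty$, either narrowly (weak reachability) or in the Wasserstein distance $W_2$ (strong reachability).

\medskip

Several Lyapunov methods are available for dynamics of this kind. Bonnet and Frankowska \cite{BF} obtain exponentially stable trajectories of continuity inclusions from functions with compact sublevels. Averboukh and Volkov \cite{AV} study the stability of equilibria of uncontrolled equations. Volkov \cite{Vo} builds a stabilizing feedback from a control-Lyapunov pair when all agents share one control. The work closest to ours is that of Cavagnari and Quincampoix \cite{CQ}. They consider a function $V\ge0$ which is Lipschitz on bounded sets, vanishes only at $\bar\nu$, and satisfies a Hamilton Jacobi inequality with exponential rate. Their main result \cite[Theorem 4.7]{CQ} gives weak reachability under (C1) below, and strong reachability under (C2) or (C3):
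\begin{itemize}
\item[(C1)] $V$ is narrowly lower semicontinuous, and $\mm$ is bounded on its sublevels;
\item[(C2)] the sublevels of $V$ are $W_2$-compact;
\item[(C3)] for some $\eps>0$, the moment of order $2+\eps$ is bounded on the sublevels of $V$.
\end{itemize}
It turns out that no such $V$ satisfies (C2) or (C3) (Proposition \ref{prop:void}), and that (C1) does not imply strong reachability (Section \ref{sec:weakonly}).

In all these works the Lyapunov function is given. In $\R^d$, its existence follows from asymptotic controllability \cite{So}, and it can be taken locally Lipschitz and even semiconcave \cite{Ri,KT}. There, compactness of balls makes the convergence uniform on bounded sets. In infinite dimensions uniformity is usually assumed, see e.g.\ \cite{MW}. We know of no earlier converse theorem for \eqref{eq:CE}.

\medskip

Our goal is to turn the sufficient condition of \cite{CQ} into a characterization. The finite-dimensional statement is false in $\PP$, because a tiny and very distant part of the crowd can carry a fixed share of the second moment. The missing ingredient concerns one agent only. We call it the \emph{return condition}:
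\begin{equation}\label{eq:R}\tag{R}
\text{for some }T>0,\qquad
\limsup_{|x|\to\infty}\frac{\min\{|\gamma(T)|:\ \dot\gamma\in F(\gamma,\delta_0),\ \gamma(0)=x\}}{|x|}<1 .
\end{equation}
For $q\in\{1,2\}$ we work with \emph{$q$-proper} functions, whose smallness forces $W_q$-closeness to $\bar\nu$ (Definition \ref{def:proper}). The case $q=1$ includes (C1), and the case $q=2$ replaces (C2) and (C3). The main results are collected in Theorem \ref{thm:main}.
\begin{itemize}
\item A $q$-proper Lyapunov function, even a lower semicontinuous one with a nonlinear rate, yields convergence in $W_q$ and forces \eqref{eq:R}.
\item A $2$-proper Lyapunov function exists if and only if $\bar\nu$ is uniformly reachable in $W_2$ (Definition \ref{def:stable}).
\item Suppose that $F$ is narrowly lower semicontinuous in the measure on bounded sets. Then a $q$-proper Lyapunov function exists if and only if \eqref{eq:R} holds and $\bar\nu$ is weakly reachable along bounded trajectories in a $W_q$-stable way. For $q=2$, narrow convergence without any rate is thus upgraded to uniform convergence in $W_2$.
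\item In both equivalences the function can be chosen Lipschitz and semiconcave on bounded sets, with any exponential rate. If $F$ is narrowly continuous on bounded sets, it can also be chosen to satisfy (C1).
\end{itemize}
The semicontinuity assumption on $F$ holds for $W_1$-Lipschitz interactions and for both fields considered in \cite[Section 5]{CQ}. For $q=2$ we show that it cannot be omitted. The key step is Lemma \ref{lem:key}, where the bulk of the crowd follows a reference trajectory while the remote agents are called back.

\medskip

Section \ref{sec:prel} fixes the setting. Section \ref{sec:HJ} deals with the Hamilton Jacobi inequality and states a decrease principle. The main theorem is proved in Section \ref{sec:reach}, and Section \ref{sec:ex} gives applications and examples of sharpness. Appendices \ref{app:A} and \ref{app:B} contain the proofs of two lemmas on trajectories and of the decrease principle.

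\section{Preliminaries and settings}\label{sec:prel}

\subsection{The Wasserstein metric}

For $q\in\{1,2\}$ and $\nu,\nu'\in\PP$, the number $W_q(\nu,\nu')^q$ is the minimum of $\E|X-X'|^q$ over random vectors with laws $\law(X)=\nu$ and $\law(X')=\nu'$. We write $\|X\|=(\E|X|^2)^{1/2}$ and $\mm(\nu)=W_2(\nu,\delta_0)$. The probability space is enlarged whenever couplings have to be glued.

Metric and topological terms refer to $W_2$, unless we mention narrow convergence, which is denoted by $\weakto$. We use the following facts from \cite[Chapters 5 and 7]{AGS}. The space $(\PP,W_2)$ is complete and its closed balls are narrowly compact. Both distances are jointly narrowly lower semicontinuous (l.s.c.). A bounded sequence converges narrowly if and only if it converges in $W_1$.

A function $V:\PP\to\R$ is \emph{semiconcave on bounded sets} if for each $R$ there is $C_R$ such that, on any probability space, $X\mapsto V(\law(X))-C_R\|X\|^2$ is concave on $\{\|X\|\le R\}$.

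\subsection{Trajectories of the control system}

The next assumption is the one made in \cite{CQ}. It is in force in the whole paper.

\begin{hypo}\label{hypo}
The values of $F$ are nonempty, compact and convex. For some $L>0$, the Hausdorff distance between $F(x,\nu)$ and $F(x',\nu')$ is at most $L(|x-x'|+W_2(\nu,\nu'))$.
\end{hypo}

The following properties are assumed only where we say so.

\begin{definition}\label{def:narrow}
The map $F$ is \emph{narrowly l.s.c.} if $\dist(v,F(x,\nu_k))\to0$ for every $x\in\R^d$, every bounded sequence $\nu_k\weakto\nu$ and every $v\in F(x,\nu)$. It is \emph{narrowly continuous} if $F(x,\nu_k)\to F(x,\nu)$ in the Hausdorff distance for every $x$ and every such sequence.
\end{definition}

\begin{definition}[Admissible trajectories]
The set $\adm_T(\nu)$ consists of the absolutely continuous curves $\mu:[0,T]\to\PP$ with $\mu_0=\nu$ which solve \eqref{eq:CE} in the sense of distributions for some Borel field $v$. The inclusion is required for a.e.\ $t$ and $\mu_t$-a.e.\ $x$. We write $\adm(\nu)$ for the curves on $[0,\infty)$ whose restrictions belong to every $\adm_T(\nu)$.
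\end{definition}

An \emph{admissible process} is a square integrable random element $X$ of $C([0,T];\R^d)$ with absolutely continuous paths such that $\dot X_t\in F(X_t,\law(X_t))$ for a.e.\ $t$, almost surely. Admissible trajectories are exactly the curves $\mu_t=\law(X_t)$ given by such processes. One direction is the superposition principle \cite[Theorem 8.2.1]{AGS}. For the other, take $v_t(x)=\E[\dot X_t\mid X_t=x]$ and use convexity. Admissible trajectories can be concatenated.

With $K=\max\{|v|:v\in F(0,\delta_0)\}$ we have $|\dot X_t|\le K+L(|X_t|+\mm(\mu_t))$. Hence bounded trajectories are Lipschitz in time. Moreover, if $\mm(\mu_0)\le R$, Gr\"onwall's lemma gives $C=C(R,T)$ such that
\begin{equation}\label{eq:apriori}
\mm(\mu_t)\le C,\qquad |X_t|+|\dot X_t|\le C(1+|X_0|)\qquad\text{for a.e. }t\in[0,T].
\end{equation}
The next two lemmas are variants of standard facts (cf.\ \cite{JMQ}). They are proved in Appendix \ref{app:A}.

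\begin{lemma}[Tracking]\label{lem:track}
Let $X_0$ be square integrable and let $T>0$.
\begin{enumerate}
\item For every jointly measurable process $u$, some admissible process starting from $X_0$ satisfies $|\dot X_t-u_t|\le2\dist(u_t,F(X_t,\law(X_t)))$.
\item Let $Z$ be a square integrable random element of $C([0,T];\R^d)$ with absolutely continuous paths, and let $D_t=\dist(\dot Z_t,F(Z_t,\law(Z_t)))$. Some admissible process starting from $X_0$ satisfies
\[\|X_t-Z_t\|\le e^{4Lt}\Big(\|X_0-Z_0\|+2\int_0^t\|D_s\|\d s\Big).\]
\item If $\mu\in\adm_T(\nu)$ and $\nu'\in\PP$, some $\mu'\in\adm_T(\nu')$ satisfies $W_2(\mu_t,\mu'_t)\le e^{4Lt}W_2(\nu,\nu')$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Compactness]\label{lem:comp}
Let $\mu^k\in\adm_T(\nu_k)$.
\begin{enumerate}
\item If $\nu_k=\nu$ for all $k$, a subsequence converges in $W_2$, uniformly on $[0,T]$, to an element of $\adm_T(\nu)$.
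\item If $F$ is narrowly continuous and $\nu_k\weakto\nu$ is a bounded sequence, the same holds with $W_1$ in place of $W_2$.
\end{enumerate}
\end{lemma}

Solutions of $\dot\gamma\in F(\gamma,\delta_0)$ are called \emph{frozen paths}. Those starting from a given point form a compact subset of $C([0,T];\R^d)$. By Filippov's theorem \cite[Section 10.4]{AF}, for every absolutely continuous $z$ and every $x$ there is a frozen path from $x$ with
\begin{equation}\label{eq:fil}
|\gamma(t)-z(t)|\le e^{Lt}\Big(|x-z(0)|+\int_0^t\dist(\dot z(s),F(z(s),\delta_0))\d s\Big).
\end{equation}

\section{The Hamilton Jacobi inequality}\label{sec:HJ}

\subsection{Subdifferentials and Lyapunov pairs}

We use the Hamiltonian and the subdifferential of \cite{JMQ,CQ}. For $p\in L^2_\nu(\R^d;\R^d)$ set
\[\HF(\nu,p)=\int_{\R^d}\min_{v\in F(x,\nu)}\langle p(x),v\rangle\d\nu(x).\]

\begin{definition}
Let $V:\PP\to[0,\infty]$, $V(\nu)<\infty$ and $\delta>0$. We write $p\in\partial^-_\delta V(\nu)$ if $p=\lambda(S-\mathrm{id})$, where $\lambda>0$ and $S$ is an optimal transport map from $\nu$ to $S_\sharp\nu$, and
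\[V(\law(Y'))-V(\nu)\ge\E\langle p(Y),Y'-Y\rangle-\delta\|Y'-Y\|+o(\|Y'-Y\|)\]
over all square integrable pairs $(Y,Y')$ with $\law(Y)=\nu$.
\end{definition}

\begin{definition}\label{def:lyap}
Two l.s.c.\ functions $V,G:\PP\to[0,\infty]$ form a \emph{Lyapunov pair} if, for some function $C(\cdot)$ bounded on bounded sets,
\begin{equation}\label{eq:HJ}
G(\nu)+\HF(\nu,p)\le C(\nu)\delta\qquad\text{whenever }V(\nu)<\infty,\ \delta>0,\ p\in\partial_\delta^-V(\nu).
\end{equation}
A \emph{rate} is a continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We put $\varphi(\infty)=\sup\varphi$. If $(V,\varphi\circ V)$ is a Lyapunov pair, then $V$ is a \emph{Lyapunov function with rate $\varphi$}.
\end{definition}

The functions in \cite[Theorem 4.7]{CQ} are the Lyapunov functions that are Lipschitz on bounded sets and have rate $\varphi(y)=\alpha y$.

\begin{lemma}\label{lem:dini}
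Let $V,G:\PP\to[0,\infty)$ be l.s.c. Suppose that for every $\nu$
\[\inf_{\mu\in\adm_h(\nu)}V(\mu_h)\le V(\nu)-hG(\nu)+o(h)\qquad\text{as }h\to0^+.\]
Then $(V,G)$ is a Lyapunov pair.
\end{lemma}

\begin{proof}
Let $p\in\partial^-_\delta V(\nu)$ and $h\le1$. Take an admissible process $X$ which attains the infimum up to $h^2$. By \eqref{eq:apriori}, $\|X_t-X_0\|\le C(\nu)t$ with $C(\cdot)$ bounded on bounded sets. The Lipschitz continuity of $F$ then gives $\E\langle p(X_0),X_h-X_0\rangle\ge h\HF(\nu,p)-O(h^2)$. Hence $-hG(\nu)\ge h\HF(\nu,p)-\delta C(\nu)h+o(h)$. Divide by $h$ and let $h\to0$.
\end{proof}

\subsection{The decrease principle}

For a rate $\varphi$, let $y(t;b)$ be the solution of $y'=-\varphi(y)$ with $y(0)=b\ge0$. It is unique, nondecreasing in $b$, and decreases to $0$ as $t\to\infty$.

\begin{theorem}[Decrease]\label{thm:decr}
Let $(V,G)$ be a Lyapunov pair and let $V(\nu)<\infty$.
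\begin{enumerate}
\item Some $\mu\in\adm(\nu)$ satisfies $V(\mu_t)+\int_0^tG(\mu_s)\d s\le V(\nu)$ for all $t\ge0$.
\item If $G=\varphi\circ V$ for a rate $\varphi$, some $\mu\in\adm(\nu)$ satisfies $V(\mu_t)\le y(t;V(\nu))$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

For $V$ Lipschitz on bounded sets and linear $\varphi$, the decay estimate is in \cite[Proposition 4.5]{CQ}, where it comes from a comparison principle. The proof in Appendix \ref{app:B} uses another known method, the extremal shift of Krasovskii and Subbotin applied to an inf-convolution. See \cite{CLSS} for $\R^d$, and \cite{AMQ,Vo} for extremal shift in spaces of measures.

\section{Reachability through Lyapunov functions}\label{sec:reach}

Fix $\bar\nu\in\PP$. We write $\dd_q(\nu)=W_q(\nu,\bar\nu)$ and $B_r=\{\dd_2\le r\}$.

\subsection{Proper functions and asymptotic reachability}

As in \cite{CQ}, $\bar\nu$ is \emph{weakly} (resp.\ \emph{strongly}) \emph{asymptotically reachable} if from every $\nu\in\PP$ some $\mu\in\adm(\nu)$ converges to $\bar\nu$ narrowly (resp.\ in $W_2$). We first explain why (C2) and (C3) have to be replaced.

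\begin{proposition}\label{prop:void}
A function $V:\PP\to[0,\infty)$ which is continuous at $\bar\nu$ satisfies neither \textup{(C2)} nor \textup{(C3)}.
\end{proposition}

\begin{proof}
Some sublevel of $V$ contains a ball $B_{2r}$ with $r>0$. Let $|x_k|\to\infty$, $\theta_k=r^2/|x_k|^2$ and $\nu_k=(1-\theta_k)\bar\nu+\theta_k\delta_{x_k}$. Then $\dd_2(\nu_k)^2\le\theta_k\int|x_k-x|^2\d\bar\nu(x)\to r^2$, so $\nu_k\in B_{2r}$ for large $k$. We have $\nu_k\weakto\bar\nu$ and $\mm(\nu_k)^2\to\mm(\bar\nu)^2+r^2$, so no subsequence converges in $W_2$. Finally, $\int|x|^{2+\eps}\d\nu_k\ge r^2|x_k|^\eps\to\infty$.
\end{proof}

Compact sublevels are possible when $V$ may take the value $+\infty$, as in \cite{BF}. The following consequence of Theorem \ref{thm:decr} covers this situation. It also contains case (C1) of \cite{CQ}, by taking $G=\alpha V$.

\begin{corollary}\label{cor:pair}
Let $(V,G)$ be a Lyapunov pair such that $V$ has bounded sublevels and $G>0$ on $\PP\setminus\{\bar\nu\}$. Let $V(\nu)<\infty$. If $G$ is narrowly l.s.c., some $\mu\in\adm(\nu)$ converges narrowly to $\bar\nu$. If $V$ has compact sublevels, some $\mu\in\adm(\nu)$ converges to $\bar\nu$ in $W_2$.
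\end{corollary}

\begin{proof}
Put $q=1$ in the first case and $q=2$ in the second. The trajectory of Theorem \ref{thm:decr}(1) stays in a sublevel of $V$. So it is Lipschitz in time, and its range is relatively compact in $(\PP,W_q)$. By lower semicontinuity, $G(\mu_t)$ has a positive lower bound on $\{t:\dd_q(\mu_t)\ge\eps\}$ for each $\eps>0$. This set therefore has finite measure. Since $\mu$ is Lipschitz, $\dd_q(\mu_t)\le2\eps$ for large $t$.
\end{proof}

\begin{definition}\label{def:proper}
Let $q\in\{1,2\}$. A function $V:\PP\to[0,\infty)$ is \emph{$q$-proper} if
\begin{enumerate}
\item $V$ is bounded on bounded sets and has bounded sublevels;
\item $V(\bar\nu)=0$ and $V$ is continuous at $\bar\nu$;
\item $V(\nu_k)\to0$ implies $\dd_q(\nu_k)\to0$.
\end{enumerate}
\end{definition}

A function satisfying the assumptions of \cite[Theorem 4.7]{CQ} with (C1) is $1$-proper. Indeed, if $V(\nu_k)\to0$, then $(\nu_k)$ is bounded and $V$ vanishes at each of its narrow limit points.

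\begin{definition}\label{def:stable}
Call a trajectory \emph{convergent} if it is bounded on $[0,\infty)$ and tends narrowly to $\bar\nu$.
\begin{enumerate}
\item The target is \emph{$q$-stably reachable} if a convergent trajectory starts from every point of $\PP$, and there is $b_0>0$ with the following property. For every $\eta>0$ there is $r>0$ such that, from each point of $B_r$, some convergent trajectory stays in $\{\dd_q\le\eta\}\cap B_{b_0}$.
\item The target is \emph{uniformly reachable} if from every $\nu$ some $\mu\in\adm(\nu)$ satisfies
\[\dd_2(\mu_t)\le\beta(\dd_2(\nu),t)\qquad\text{for all }t\ge0.\]
Here $\beta(r,t)$ is a fixed finite function, nondecreasing in $r$ and nonincreasing in $t$, with $\beta(r,t)\to0$ as $t\to\infty$ and $\beta(r,0)\to0$ as $r\to0$.
\end{enumerate}
\end{definition}

The first notion asks for no rate, and the convergence in it is only narrow even when $q=2$.

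\subsection{The return condition}

\begin{proposition}\label{prop:nec}
Suppose that some Lyapunov function is bounded on bounded sets and has bounded sublevels. Then \eqref{eq:R} holds.
\end{proposition}

\begin{proof}
Choose $R>0$ with $\{V\le1\}\subset\{\mm\le R\}$, and $T>0$ with $y(T;\sup_{\{\mm\le2R\}}V)\le1$. For $|x|>2R$ let $\theta=4R^2/|x|^2$ and $\nu=(1-\theta)\delta_0+\theta\delta_x$, so that $\mm(\nu)=2R$. Theorem \ref{thm:decr}(2) gives an admissible process with $\law(X_0)=\nu$ and $\|X_T\|\le R$. Thus
\[\E\big[|X_T|^2\bigm|X_0=x\big]\le R^2/\theta=|x|^2/4.\]
So some solution of $\dot z\in F(z,\law(X_t))$ satisfies $z(0)=x$ and $|z(T)|\le|x|/2$. By \eqref{eq:apriori}, $\dist(\dot z,F(z,\delta_0))\le LC$ with $C$ independent of $x$. By \eqref{eq:fil}, some frozen path from $x$ satisfies $|\gamma(T)|\le|x|/2+LCTe^{LT}$.
\end{proof}

Under \eqref{eq:R}, remote agents can come back at exponential speed. The Euclidean norm may increase on the way, so we also construct a substitute which does not.

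\begin{lemma}\label{lem:w}
Assume \eqref{eq:R}. There are $M\ge1$, $c>0$ and a Lipschitz function $w$ on $\R^d$, with $w(x)\ge|x|/M$, such that the following holds. For each $T>0$, if $|x|$ is large enough, some frozen path from $x$ satisfies
\begin{equation}\label{eq:w}
w(\gamma(t))\le w(x),\qquad|\gamma(t)|\le Me^{-ct}|x|\qquad\text{for }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
By Gr\"onwall's lemma backwards in time, $\min_{[0,T]}|\gamma|\to\infty$ as $|\gamma(0)|\to\infty$, uniformly over frozen paths. We can therefore iterate \eqref{eq:R}. This gives $T_1>0$ and $\rho,C_1\ge1$ such that, for $|x|\ge\rho$, some frozen path from $x$ satisfies $|\gamma(T_1)|\le|x|/4$ and $\max_{[0,T_1]}|\gamma|\le C_1|x|$. Put $M=4C_1(1+T_1)$ and
\[w(x)=\min\Big\{|\gamma(\tau)|+\frac{1+\tau}{M}\max_{[0,\tau]}|\gamma|\ :\ \tau\in[0,M],\ \gamma\text{ a frozen path from }x\Big\}.\]
The function $w$ is Lipschitz by \eqref{eq:fil}, and $w(x)\ge|x|/M$. For $|x|\ge\rho$, the choice $\tau=T_1$ gives $w(x)\le|x|/2$.

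Let $(\gamma,\tau)$ be optimal for such an $x$. Then $|\gamma(\tau)|\le|x|/2$. Since $|\dot\gamma|\le C|x|$ on $[0,M]$, the time $\tau$ has a positive lower bound independent of $x$. For $t\le\tau$, the remaining piece of $\gamma$ is a competitor for $w(\gamma(t))$, so $w(\gamma(t))\le w(x)$.

Now take $|x|$ so large that all frozen paths from $x$ stay in $\{|\cdot|\ge\rho\}$ up to time $T$. Concatenate optimal paths at times $0=t_0<t_1<\cdots$. Finitely many steps cover $[0,T]$, and $w(\gamma(t))\le w(x)$ throughout. If $t\le T$ lies in $[t_j,t_{j+1}]$, then $t\le(j+1)M$ and
\[|\gamma(t)|/M\le w(\gamma(t))\le w(\gamma(t_j))\le|\gamma(t_j)|/2\le2^{-j-1}|x|\le2^{-t/M}|x|.\]
So \eqref{eq:w} holds with $c=(\log2)/M$.
\end{proof}

Set $\nn(\nu)=\|w\|_{L^2_\nu}$. This function is $\mathrm{Lip}(w)$-Lipschitz and narrowly l.s.c., and $\nn\ge\mm/M$. The next lemma takes the place of local compactness. Its splitting into a convergent part and an escaping part is in the spirit of concentration-compactness \cite{Li}.

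\begin{lemma}\label{lem:key}
Assume \eqref{eq:R} and let $F$ be narrowly l.s.c. Let $\nu_k\weakto\nu$ be a bounded sequence and let $\mu\in\adm_T(\nu)$. Then there are $\mu^k\in\adm_T(\nu_k)$ such that, uniformly in $t\in[0,T]$ as $k\to\infty$,
\begin{enumerate}
\item $W_1(\mu^k_t,\mu_t)\to0$;
\item $W_2(\mu_t^k,\mu_t)\le Me^{-ct}\,W_2(\nu_k,\nu)+o(1)$;
\item $\nn(\mu^k_t)\le\nn(\nu_k)+o(1)$, if $\mu$ is constant in time.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: splitting.} Let $Y$ be an admissible process representing $\mu$. Choose $X^k_0$ with law $\nu_k$ and $\E|X^k_0-Y_0|=W_1(\nu_k,\nu)$, which tends to $0$. Choose $\rho_k\to\infty$ with $\rho_kW_1(\nu_k,\nu)\to0$, and set $\Omega_k=\{|X_0^k|>\rho_k\}$. Then $\mathbb P(\Omega_k)\to0$. Outside $\Omega_k$ we have
\[|X^k_0-Y_0|^2\le2\rho_k|X_0^k-Y_0|+4|Y_0|^2\one_{\{|Y_0|>\rho_k\}}.\]
This gives the first of the two relations
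\begin{equation}\label{eq:split}
\|(X_0^k-Y_0)\one_{\Omega_k^c}\|\to0,\qquad\|X_0^k\one_{\Omega_k}\|\le W_2(\nu_k,\nu)+o(1).
\end{equation}
The left side of the second depends only on $\nu_k$, so we may compute it on a $W_2$-optimal coupling $(X',Y')$ of $\nu_k$ and $\nu$. It is at most $\|X'-Y'\|+\|Y'\one_{\{|X'|>\rho_k\}}\|$. The last term tends to $0$, because $Y'$ has a fixed law and the probability of the event vanishes.

\emph{Step 2: a reference process.} For each $z\in\Z^d$ of large enough norm, fix a frozen path $\gamma^z$ from $z$ satisfying \eqref{eq:w}. Let $z_k$ be the componentwise integer part of $X^k_0$. For large $k$ define
\[Z^k_t=Y_t\,\one_{\Omega_k^c}+\gamma^{z_k}(t)\,\one_{\Omega_k},\qquad\zeta^k_t=\law(Z_t^k).\]
By \eqref{eq:split}, $\|Z_0^k-X^k_0\|\to0$ and
\[\|Z^k_t-Y_t\|\le Me^{-ct}\|z_k\one_{\Omega_k}\|+\Big\|\max_{[0,T]}|Y|\,\one_{\Omega_k}\Big\|\le Me^{-ct}W_2(\nu_k,\nu)+o(1).\]
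Also $\E|Z^k_t-Y_t|\le\mathbb P(\Omega_k)^{1/2}\|Z_t^k-Y_t\|\to0$. If $\mu$ is constant, then $Y_t$ has the law of $Y_0$, and \eqref{eq:w} gives
\[\E\,w(Z_t^k)^2\le\E\,w(Y_0)^2+\E[w(Z_0^k)^2\one_{\Omega_k}]=\E\,w(Z_0^k)^2+\E[w(Y_0)^2\one_{\Omega_k}]=\nn(\nu_k)^2+o(1).\]
So the curves $\zeta^k$ have properties (1)--(3).

\emph{Step 3: correction.} Let $D^k_t=\dist(\dot Z_t^k,F(Z^k_t,\zeta^k_t))$. The measures $\zeta^k_t$ stay in a bounded set. On $\Omega_k$ we have $D^k_t\le L\mm(\zeta_t^k)\le C$. Outside $\Omega_k$ we have $D^k_t=\dist(\dot Y_t,F(Y_t,\zeta^k_t))$. The latter quantity is at most $LW_2(\mu_t,\zeta^k_t)\le C$. It tends to $0$ almost everywhere, because $\zeta_t^k\weakto\mu_t$ and $F$ is narrowly l.s.c. Hence $\int_0^T\|D^k_t\|\d t\to0$ by dominated convergence. Lemma \ref{lem:track}(2) provides admissible processes $X^k$ starting from $X_0^k$ with $\sup_t\|X^k_t-Z^k_t\|\to0$. Their laws inherit (1)--(3).
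\end{proof}

\subsection{From stable reachability to uniform steering}

For $A,A',D\subset\PP$, we write \emph{$A\leadsto A'$ inside $D$} if there is $T<\infty$ such that, from every point of $A$, some admissible trajectory reaches $A'$ at a time $\tau\le T$ and stays in $D$ on $[0,\tau]$. When $D=\PP$ we write $A\leadsto A'$. As in \cite{TP}, it is convenient to measure closeness to the target by a general function.

\begin{definition}
A \emph{gauge} is a $1$-Lipschitz, narrowly l.s.c.\ function $\omega:\PP\to[0,\infty)$ with bounded sublevels and $\omega(\bar\nu)=0$. It is \emph{controllable} if
\begin{itemize}
\item[(G1)] $\{\omega\le r\}\leadsto\{\omega\le\eps\}$ for all $r,\eps>0$;
\item[(G2)] for every $\eta>0$ there is $r>0$ such that, for all $\eps>0$, $\{\omega\le r\}\leadsto\{\omega\le\eps\}$ inside $\{\omega\le\eta\}$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:unif}
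Let $F$ be narrowly l.s.c. Suppose that \eqref{eq:R} holds and that $\bar\nu$ is $q$-stably reachable. Then there is a controllable gauge bounded below by a positive multiple of $\dd_q$.
\end{proposition}

\begin{proof}
For each $k$, some trajectory from $\bar\nu$ stays in $\{\dd_q\le1/k\}$. By Lemma \ref{lem:comp}(1), the constant curve $\bar\nu$ is admissible.

\emph{Step 1.} Let $\nu_k\in B_r$ with $\nu_k\weakto\nu$, so that $\nu\in B_r$. Let $\mu$ be a convergent trajectory from $\nu$, and put $s_j=\sup_t\dd_j(\mu_t)$ for $j=1,2$. We claim that for each $\eps'>0$ there is $T$ such that, for all large $k$, some $\mu^k\in\adm_T(\nu_k)$ satisfies
\begin{equation}\label{eq:claim}
\dd_2(\mu^k_T)\le3\eps',\qquad\dd_j(\mu_t^k)\le M(s_j+2r)+2\eps'\quad\text{for }t\le T,\ j=1,2.
\end{equation}
Fix $S$ with $Me^{-cS}(s_2+2r)\le\eps'/2$. Apply Lemma \ref{lem:key} on $[0,S]$ to the bounded sequence $(\mu_n)_{n\in\mathbb N}$, which tends narrowly to $\bar\nu$, and to the constant curve $\bar\nu$. Fix a large $n$ and append the resulting trajectory to $\mu|_{[0,n]}$. With $T=n+S$, we obtain $\tilde\mu\in\adm_T(\nu)$ such that
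\[\dd_2(\tilde\mu_T)\le\eps',\qquad\dd_j(\tilde\mu_t)\le Ms_j+\eps'\quad\text{for }t\le T,\ j=1,2.\]
Apply Lemma \ref{lem:key} again, now to $(\nu_k)$ and $\tilde\mu$. It gives $W_2(\mu^k_t,\tilde\mu_t)\le2rMe^{-ct}+o(1)$, and \eqref{eq:claim} follows.

\emph{Step 2.} We have
\begin{equation}\label{eq:balls}
B_r\leadsto B_\eps\qquad\text{for all }r,\eps>0.
\end{equation}
Otherwise there are $\nu_k\in B_r$ from which $B_\eps$ cannot be reached by time $k$. A narrowly convergent subsequence then contradicts \eqref{eq:claim}.

Put $b=M(b_0+3)$. Given $\eta>0$, choose $r\le\min\{1,\eta/(4M)\}$ such that from each point of $B_r$ there is a convergent trajectory with $s_q\le\eta/(4M)$ and $s_2\le b_0$. The same contradiction, with $\eps'=\min\{\eps/3,\eta/8,1/2\}$, shows that
\begin{equation}\label{eq:inside}
B_r\leadsto B_\eps\ \text{ inside }\ \{\dd_q\le\eta\}\cap B_b\qquad\text{for all }\eps>0.
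\end{equation}
If $q=2$, then \eqref{eq:balls} and \eqref{eq:inside} say that $\omega=\dd_2$ is a controllable gauge.

\emph{Step 3.} Let $q=1$. With $n_0=\sup_{B_b}\nn$, define the gauge
\[\omega=\frac{\dd_1+(\nn-n_0)_+}{1+\mathrm{Lip}(w)}.\]
On $B_b$ we have $\omega\le\dd_1\le\dd_2$, so \eqref{eq:balls} gives (G1). For (G2), take $\eta$ and $r$ as in \eqref{eq:inside}. It suffices to find $r'>0$ such that $\{\omega\le r'\}\leadsto B_r$ inside $\{\omega\le\eta\}$.

Fix $S$ with $Me^{-cS}\sup_{\{\omega\le1\}}\dd_2<r$. If no $r'$ works, there are $\nu_k$ with $\omega(\nu_k)\le1/k$ from which $B_r$ cannot be reached by time $S$ inside $\{\omega\le\eta\}$. This sequence is bounded and $\nu_k\weakto\bar\nu$. Apply Lemma \ref{lem:key} to it, with the constant curve $\bar\nu$ on $[0,S]$. Properties (1) and (3) give $\sup_t\omega(\mu^k_t)\to0$, and (2) gives $\mu_S^k\in B_r$ for large $k$. This is a contradiction.
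\end{proof}

\subsection{Construction of a Lyapunov function}

As in the finite-dimensional converse theorems \cite{Ri,KT}, we use reference trajectories between successive levels and then rescale. Here the function is an infimum of squared distances to points of these trajectories, and its regularity is obtained without compactness.

\begin{proposition}\label{prop:conv}
Let $\omega$ be a controllable gauge and let $\alpha>0$. There is a Lyapunov function $V$ with rate $\varphi(y)=\alpha y$ which is Lipschitz and semiconcave on bounded sets, has bounded sublevels, vanishes at $\bar\nu$, and is such that $V(\nu_k)\to0$ implies $\omega(\nu_k)\to0$. If $F$ is narrowly continuous, $V$ is also narrowly l.s.c.
\end{proposition}

\begin{proof}
\emph{Step 1: an auxiliary function.} For $n\in\Z$ let $r_n=2^{-n}$. By (G1), (G2) and \eqref{eq:apriori}, there are finite numbers $\sigma_n$, with $\sigma_n\to0$ as $n\to+\infty$, such that
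\[\{\omega\le r_n\}\leadsto\{\omega\le r_n/16\}\ \text{ inside }\ \{\omega\le\sigma_n\}.\]
Let $T_n>0$ be a corresponding time bound. Let $\mathcal E_n$ be the set of pairs $(\xi,\tau)\in\PP\times[0,T_n]$ for which some trajectory $(\xi_t)$ from $\xi$ satisfies $\omega(\xi_t)\le\sigma_n$ on $[0,\tau]$ and $\omega(\xi_\tau)\le r_n/16$. Define
\[\psi_{n,\xi,\tau}(\nu)=r_n\Big(1+\frac\tau{T_n}\Big)+\frac{32\,e^{8L\tau}}{r_n}W_2^2(\nu,\xi),\qquad U=\inf_{n\in\Z,\ (\xi,\tau)\in\mathcal E_n}\psi_{n,\xi,\tau}.\]
If $\omega(\nu)\le r_n$, we may take $\xi=\nu$, which gives $U(\nu)\le2r_n$. Hence
\begin{equation}\label{eq:upper}
U\le4\omega.
\end{equation}

Write $\psi=\psi_{n,\xi,\tau}(\nu)$ and $s=W_2(\nu,\xi)$. Then
\begin{equation}\label{eq:basic}
r_n\le\psi,\qquad s\le\sqrt{r_n\psi/32},\qquad\omega(\nu)\le\sigma_n+s.
\end{equation}
Thus $\omega(\nu)\le\psi+\sup\{\sigma_m:r_m\le\psi\}$. The right side is finite, is nondecreasing in $\psi$, and tends to $0$ with $\psi$. So $U$ has bounded sublevels, and $U(\nu_k)\to0$ implies $\omega(\nu_k)\to0$.

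If $\tau=0$, then $\omega(\nu)\le r_n/16+s$. Since $r_n/2+32s^2/r_n\ge8s$, we obtain
\begin{equation}\label{eq:end}
\psi_{n,\xi,0}\ge8\omega\ge2U\qquad\text{whenever }(\xi,0)\in\mathcal E_n.
\end{equation}

Suppose that $u=U(\nu)>0$. Call $(n,\xi,\tau)$ \emph{active at $\nu$} if $\psi_{n,\xi,\tau}(\nu)\le2u$. For an active triple, \eqref{eq:upper} and \eqref{eq:basic} give
\[r_n\le2u,\qquad u/4\le\sigma_n+\sqrt{r_nu}/4.\]
Only finitely many $n$ satisfy these inequalities when $u$ ranges over a compact subset of $(0,\infty)$. Hence there is a continuous $\Lambda:(0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{eq:active}
32e^{8LT_n}/r_n\le\Lambda(U(\nu)),\qquad T_n/r_n\le\Lambda(U(\nu))\qquad\text{for all triples active at }\nu.
\end{equation}

\emph{Step 2: continuity.} As an infimum of continuous functions, $U$ is upper semicontinuous. Let $\nu_k\to\nu$ and $U(\nu_k)\to u<\infty$. We show that $U(\nu)\le u$. If $u=0$, then $\omega(\nu)=0$ and so $U(\nu)=0$. If $u>0$, choose triples active at $\nu_k$ with $\psi_{n_k,\xi_k,\tau_k}(\nu_k)\to u$. Along a subsequence, $n_k=n$ and $\tau_k\to\tau$. The sequence $(\xi_k)$ is bounded, so the functions $\psi_{n,\xi_k,\tau_k}$ are uniformly Lipschitz on bounded sets. This gives $U(\nu)\le u$, and $U$ is continuous.

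Now let $F$ be narrowly continuous, and suppose only that $\nu_k\weakto\nu$. The case $u=0$ is unchanged, because $\omega$ is narrowly l.s.c. If $u>0$, choose the triples as before and assume also that $\xi_k\weakto\xi$. Extend the trajectories associated with $(\xi_k,\tau_k)$ to $[0,T_n]$ and apply Lemma \ref{lem:comp}(2). The narrow lower semicontinuity of $\omega$ shows that $(\xi,\tau)\in\mathcal E_n$, and that of $W_2$ gives $\psi_{n,\xi,\tau}(\nu)\le u$. So $U$ is narrowly l.s.c.

\emph{Step 3: decrease.} Let $u=U(\nu)>0$. By continuity and \eqref{eq:apriori}, there is $h_0>0$ such that $U(\mu_t)>3u/4$ for all $t\le h_0$ and all $\mu\in\adm(\nu)$. Take a triple with $\psi_{n,\xi,\tau}(\nu)\le3u/2$ and an associated trajectory $(\xi_t)$. Then $(\xi_t,\tau-t)\in\mathcal E_n$ for $t\le\tau$. By Lemma \ref{lem:track}(3), some trajectory $\mu$ from $\nu$ satisfies $W_2(\mu_t,\xi_t)\le e^{4Lt}W_2(\nu,\xi)$. Hence
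\[\psi_{n,\xi_t,\tau-t}(\mu_t)\le\psi_{n,\xi,\tau}(\nu)-t\,r_n/T_n\qquad\text{for }0\le t\le\tau.\]
At $t=\tau$, \eqref{eq:end} yields $U(\mu_\tau)\le3u/4$, so $\tau>h_0$. Letting $\psi_{n,\xi,\tau}(\nu)$ tend to $u$ and using \eqref{eq:active}, we conclude that
\begin{equation}\label{eq:decU}
\inf_{\mu\in\adm_h(\nu)}U(\mu_h)\le u-h/\Lambda(u)\qquad\text{for }h\le h_0.
\end{equation}

\emph{Step 4: rescaling.} Choose a smooth function $a$ on $(0,\infty)$ with $0<a(u)\le\min\{u,1/\Lambda(u)\}$. Then $\theta(u)=\exp(\alpha\int_1^u\d s/a(s))$ is an increasing diffeomorphism of $(0,\infty)$ with $\theta(1)=1$. Let $g$ be continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. Put
\[\Gamma(v)=\int_0^v(v-s)g(s)\d s,\qquad\Theta=\Gamma\circ\theta,\qquad\Theta(0)=0.\]
The function $\Theta$ is an increasing homeomorphism of $[0,\infty)$, of class $C^2$ on $(0,\infty)$. By convexity $v\Gamma'(v)\ge\Gamma(v)$, so $a\Theta'\ge\alpha\Theta$. On $(0,1]$ we have
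\[\Theta+\Theta'+|\Theta''|\le(g\circ\theta)\,(1+\theta'+\theta'^2+|\theta''|).\]
Every positive continuous function on $(0,1]$ has a positive, continuous, nondecreasing minorant. We can therefore choose $g$ so that
\begin{equation}\label{eq:flat}
\Theta(u)+\Theta'(u)+|\Theta''(u)|\le u^2/\Lambda(u)\qquad\text{for }0<u\le1.
\end{equation}

Set $V=\Theta\circ U$. If $u=U(\nu)>0$, then \eqref{eq:decU} gives
\[\inf_{\mu\in\adm_h(\nu)}V(\mu_h)\le\Theta(u-ha(u))\le V(\nu)-\alpha hV(\nu)+o(h).\]
If $U(\nu)=0$, then $V(\mu_h)\le16\,\omega(\mu_h)^2=O(h^2)$ along every trajectory from $\nu$. By Lemma \ref{lem:dini}, $V$ is a Lyapunov function with rate $\alpha y$. In view of Steps 1 and 2, only its regularity remains to be proved.

\emph{Step 5: regularity.} Let $\|X\|\le R$ and $\|H\|=1$. Put $\nu=\law(X)$, $u=U(\nu)$ and $f(h)=V(\law(X+hH))$.

Suppose first that $u>0$. For a triple active at $\nu$, let $\lambda=32e^{8L\tau}/r_n$, and let $Z$ have law $\xi$ and be optimally coupled with $X$. Then
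\[\psi_{n,\xi,\tau}(\law(X+hH))\le\psi_{n,\xi,\tau}(\nu)+h\ell+\lambda h^2,\qquad\ell=2\lambda\,\E\langle X-Z,H\rangle.\]
Here $\lambda\le\Lambda(u)$ and $\lambda\|X-Z\|^2\le2u$, so $\ell^2\le8u\Lambda(u)$. Along a minimizing sequence of triples we may assume that $\ell$ converges. We get a number $\ell$ with the same bound such that $f(h)\le\Theta(u+h\ell+\Lambda(u)h^2)$ for all $h\in\R$. Taylor's formula gives
\[\limsup_{h\to0}\frac{f(h)+f(-h)-2f(0)}{h^2}\le2\Lambda(u)\Theta'(u)+8u\Lambda(u)|\Theta''(u)|.\]
By \eqref{eq:upper} and \eqref{eq:flat}, the right side is bounded in terms of $R$ only. If $u=0$, then $f(h)\le16h^2$ for small $h$, and the upper limit is at most $32$.

A continuous function on an interval whose upper symmetric second derivative is everywhere nonpositive is concave. Applied along segments, this shows that $V$ is semiconcave on bounded sets.

Finally, let $X,X'$ be an optimal coupling of two distinct measures with $\mm\le R$, and let $H=(X'-X)/\|X'-X\|$. On $[-1,2R+1]$ the function $f$ is bounded and semiconcave, with constants depending only on $R$. It is therefore Lipschitz on $[0,2R]$, with a constant depending only on $R$. So $V$ is Lipschitz on bounded sets.
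\end{proof}

\subsection{Main result}

\begin{theorem}[Lyapunov characterization of reachability]\label{thm:main}
Assume Hypothesis \ref{hypo}. Let $\bar\nu\in\PP$, $q\in\{1,2\}$ and $\alpha>0$. Consider the following statements.
\begin{itemize}
\item[(a)] There is a $q$-proper Lyapunov function with some rate $\varphi$.
\item[(b)] There is a $q$-proper Lyapunov function with rate $\varphi(y)=\alpha y$ which is Lipschitz and semiconcave on bounded sets.
\item[(c)] The target $\bar\nu$ is $q$-stably reachable, and \eqref{eq:R} holds.
\item[(d)] The target $\bar\nu$ is uniformly reachable.
\end{itemize}
Then:
\begin{enumerate}
\item \textup{(b)}$\Rightarrow$\textup{(a)}$\Rightarrow$\textup{(c)}. Under \textup{(a)}, $\bar\nu$ is weakly asymptotically reachable if $q=1$, and strongly asymptotically reachable if $q=2$.
\item If $q=2$, then \textup{(a)}, \textup{(b)} and \textup{(d)} are equivalent.
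\item If $F$ is narrowly l.s.c., then \textup{(a)}, \textup{(b)} and \textup{(c)} are equivalent.
\item If $F$ is narrowly continuous, the function in \textup{(b)} can be chosen narrowly l.s.c. For such $F$, a function satisfying the assumptions of \cite[Theorem 4.7]{CQ} exists if and only if $\bar\nu$ is $1$-stably reachable and \eqref{eq:R} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Clearly (b) implies (a). Assume (a). By Theorem \ref{thm:decr}(2), from every $\nu$ there is a trajectory with $V(\mu_t)\le y(t;V(\nu))$. Since $V$ is $q$-proper, this trajectory is bounded and $\dd_q(\mu_t)\to0$. Choose $b_0$ with $\{V\le1\}\subset B_{b_0}$. Given $\eta>0$, choose $\eps\in(0,1]$ and $r>0$ such that $B_r\subset\{V\le\eps\}\subset\{\dd_q\le\eta\}$. The above trajectories from $B_r$ stay in $\{V\le\eps\}$, so $\bar\nu$ is $q$-stably reachable. Proposition \ref{prop:nec} gives \eqref{eq:R}.

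(2) Under (a), the same trajectories prove (d) with
\[\beta(r,t)=\sup\Big\{\dd_2(\nu):\ V(\nu)\le y\big(t;\textstyle\sup_{B_r}V\big)\Big\}.\]
Under (d), the gauge $\dd_2$ is controllable, and Proposition \ref{prop:conv} gives (b).

(3) Assume (c). Proposition \ref{prop:unif} provides a controllable gauge bounded below by a positive multiple of $\dd_q$. The function built from it in Proposition \ref{prop:conv} is $q$-proper, so (b) holds.

(4) If $F$ is narrowly continuous, the function just built is narrowly l.s.c., and hence satisfies (C1). Conversely, a function as in \cite[Theorem 4.7]{CQ} must satisfy (C1), by Proposition \ref{prop:void}. It is then $1$-proper, and (1) applies.
\end{proof}

\section{Applications}\label{sec:ex}

\subsection{Fields with a linear part at infinity}

Suppose that, for some matrix $A$,
\[\max_{v\in F(x,\delta_0)}|v-Ax|=o(|x|)\qquad\text{as }|x|\to\infty.\]
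By variation of constants, $\gamma(T)=e^{TA}x+o(|x|)$ uniformly over frozen paths from $x$. The upper limit in \eqref{eq:R} is then the operator norm of $e^{TA}$. So \eqref{eq:R} holds if and only if all eigenvalues of $A$ have negative real part.

Take for instance $F(x,\nu)=Ax+\int k(x,x')\d\nu(x')+Q$, with $A$ having this spectral property, $k$ bounded and Lipschitz, and $Q$ compact and convex. This field is narrowly continuous. By Theorem \ref{thm:main}, every $2$-stably reachable target is uniformly reachable and has a Lyapunov function as in (b).

If some eigenvalue has nonnegative real part, no target has a $q$-proper Lyapunov function. This applies to the field $Ax+\int Bx'\d\nu(x')$ of \cite[Section 5.2]{CQ}, where $A$ generates the rotations of the plane. The Gaussian target considered there is in fact not asymptotically reachable, since Dirac masses remain Dirac masses under that dynamics.

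The obstruction also applies to every bounded field, with $A=0$. In that case Corollary \ref{cor:pair} can still be used. Let $F$ be the closed unit ball, $V=\mm^2/2$ and $G=W_1(\cdot,\delta_0)$. If all agents head for the origin at unit speed and stop there, then $V(\mu_h)\le V(\nu)-hG(\nu)+h^2/2$. By Lemma \ref{lem:dini}, $(V,G)$ is a Lyapunov pair. The same motion shows that $\delta_0$ is $2$-stably and strongly asymptotically reachable. Hence \eqref{eq:R} cannot be removed from (c).

\subsection{Condition (C1) does not imply strong reachability}\label{sec:weakonly}

Let $\varrho(s)=\min\{1,(s-1)_+\}$ and
\[\chi(\nu)=\sum_{k\ge1}2^{-k}\varrho\big(\|\min\{|\cdot|,k\}\|_{L^2_\nu}\big),\qquad
F(x,\nu)=\Big\{\lambda x:\ -\varrho(|x|)-\frac{\chi(\nu)}{1+|x|}\le\lambda\le1\Big\}.\]
The function $\chi$ is bounded, Lipschitz and narrowly continuous, and it is positive exactly when $\mm(\nu)>1$. So $F$ satisfies Hypothesis \ref{hypo} and is narrowly continuous. It satisfies \eqref{eq:R}, since $-x\in F(x,\nu)$ for $|x|\ge2$. Let $\bar\nu=\delta_0$.

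\emph{The target is not strongly asymptotically reachable.} Start from $\delta_x$ with $x\ne0$. No agent reaches $0$ in finite time, because $|\dot X_t|\le2|X_t|$. If $\mm(\mu_t)\to0$, then $\chi(\mu_t)=0$ after some time $t_0$. From then on $|X_t|\ge\min\{1,|X_{t_0}|\}>0$, which contradicts $\mm(\mu_t)\to0$.

\emph{The target is $1$-stably reachable.} Let $\law(X_0)=\nu\ne\delta_0$ and $0<\eta<1$. Choose a group of agents of mass $\theta\in(0,\eta^2/16]$ on which $|X_0|$ is bounded away from $0$ and at most $2/\sqrt\theta$. Perform the following three moves, each of finite duration.
\begin{enumerate}
\item The group moves radially to the sphere of radius $2/\sqrt\theta$, while the others rest.
\item The group rests, which keeps $\chi$ above a constant $\chi_0>0$. The others follow $\dot x=-\chi_0x/(1+|x|)$ until their contribution to $\mm^2$ is at most $\eta^2/4$.
\item The group returns to the sphere of radius $2$, while the others rest.
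\end{enumerate}
During this cycle $\dd_1\le\mm(\nu)+\eta$ and $\mm\le\mm(\nu)+2$. At its end $\mm\le\eta$. Repeat it with $\eta/2,\eta/4,\dots$, resting for one unit of time between cycles. The result is a convergent trajectory with $\dd_1\le\mm(\nu)+2\eta$ and $\mm\le\mm(\nu)+3$. From $\delta_0$ itself, use the constant curve.

By Theorem \ref{thm:main}(4), this system has a Lyapunov function satisfying all the assumptions of \cite[Theorem 4.7]{CQ} with (C1). The weak conclusion in that case is therefore optimal.

\subsection{Narrow lower semicontinuity cannot be omitted}

Let $d=1$ and $\bar\nu=\delta_0$. Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,3)$. The field
\[F(x,\nu)=[-|x|,|x|]+4\chi(\mm(\nu))\]
satisfies Hypothesis \ref{hypo} and \eqref{eq:R}.

\emph{The target is $2$-stably reachable.} If $\mm(\nu)\le1/2$, use $\dot x=-x$. Otherwise we may assume that the variance is positive: a Dirac mass outside $0$ can be split with the velocities $\pm x+4\chi$. The velocity $x+4\chi$ multiplies the variance by $e^{2t}$, so we reach $\mm\ge3$. Restart the clock there. Take an independent random time $S$ with $\mathbb P(S>t)=e^{-2t}$, and set $X_t=X_0\exp(\min\{t,2S-t\})$. Then
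\[\|X_t\|^2=(2-e^{-2t})\|X_0\|^2.\]
So $\chi$ stays equal to $0$, and the process is admissible and bounded in $L^2$. Since $X_t\to0$ almost surely, the trajectory is convergent.

\emph{The target is not strongly asymptotically reachable.} Start from $\delta_2$. All agents stay in $[0,\infty)$ and satisfy $\dot X_t\ge-X_t$. Suppose that $\mm$ reaches the value $1$. Then it goes from $2$ to $1$ on some interval $[t_0,t_1]$ while staying in $[1,2]$, and $t_1-t_0\ge\log2$. On this interval $\frac{\mathrm d}{\mathrm dt}\E X_t\ge4-\E X_t\ge2$. Thus $\E X_{t_1}\ge2\log2>1=\|X_{t_1}\|$, which is impossible.

For this field and $q=2$, statement (c) of Theorem \ref{thm:main} holds and (a) fails.

\appendix

\section{Tracking and compactness}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:track}]
For $u\in\R^d$ and a nonempty compact convex set $Q$, let $P(u,Q)$ be the Steiner point of $Q\cap\overline{B}(u,2\dist(u,Q))$. It belongs to this intersection, and it is jointly Lipschitz in $u$ and in $Q$ for the Hausdorff distance \cite[Section 9.4]{AF}. Consider
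\[X_t=X_0+\int_0^tP\big(u_s,F(X_s,\law(X_s))\big)\d s.\]
The integrand is Lipschitz in the position and the law, uniformly in $u_s$, and it is bounded by $K$ at $(0,\delta_0)$. Picard iteration in $L^2(\Omega;C([0,T];\R^d))$ gives a solution. This proves (1).

For (2), take $u=\dot Z$. Then $\|\dot X_t-\dot Z_t\|\le2\|D_t\|+4L\|X_t-Z_t\|$, and Gr\"onwall's lemma applies. For (3), let $Z$ represent $\mu$ and let $X_0$, of law $\nu'$, be optimally coupled with $Z_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $X^k$ represent $\mu^k$. By \eqref{eq:apriori} and the Arzel\`a--Ascoli theorem, the laws of the $X^k$ are tight in $C([0,T];\R^d)$. By Skorokhod's theorem we may assume, along a subsequence, that $X^k\to X$ uniformly, almost surely. The bound $\max_t|X_t^k|\le C(1+|X_0^k|)$ gives uniform integrability. So the convergence holds in $L^2(\Omega;C([0,T];\R^d))$ in case (1), and in $L^1(\Omega;C([0,T];\R^d))$ in case (2).

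Put $\mu_t=\law(X_t)$. In both cases $F(X^k_t,\mu^k_t)\to F(X_t,\mu_t)$ in the Hausdorff distance for all $t$, almost surely. Along almost every path, $\dot X^k$ is bounded in $L^\infty(0,T)$ and converges weakly-$*$ to $\dot X$. Mazur's lemma and convexity give $\dot X_t\in F(X_t,\mu_t)$ for a.e.\ $t$. The bounds \eqref{eq:apriori} pass to the limit, so $X$ is an admissible process.
\end{proof}

\section{Proof of the decrease principle}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:decr}]
(1) Fix $T>0$ and an integer $N\ge T$. Put $h=T/N$. For $0\le j\le N$ put
\[\lambda_j=\sqrt N\,(1+8Lh)^{-j},\qquad\Phi_j(\zeta)=\inf_{\xi\in\PP}\Big\{V(\xi)+\frac{\lambda_j}2W_2^2(\xi,\zeta)\Big\}.\]
Note that $e^{-8LT}\sqrt N\le\lambda_j\le\sqrt N$. Below, constants $C$ do not depend on $N$ or $j$. We construct $\mu^N\in\adm_T(\nu)$ step by step.

Suppose that $\nu_j=\mu^N_{jh}$ is known. By Ekeland's principle, there is $\xi_j$ which attains $\Phi_j(\nu_j)$ up to $h^2$ and minimizes
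\[\xi\mapsto V(\xi)+\frac{\lambda_j}2W^2_2(\xi,\nu_j)+h^2W_2(\xi,\xi_j).\]
Comparison with $\xi=\nu$ and \eqref{eq:apriori} show that $\mm(\xi_j)\le C$.

Let $(Y,X_0)$ be an optimal coupling of $\xi_j$ and $\nu_j$. Set $S(x)=\E[X_0\mid Y=x]$ and $p=\lambda_j(S-\mathrm{id})$. The coupling is concentrated on the graph of the subdifferential of a convex function. This subdifferential has closed convex values, so $S$ is a selection of it and is an optimal map. Given $Y'$ coupled with $Y$, take $Y'$ and $X_0$ conditionally independent given $Y$. Then
\[\frac{\lambda_j}2W_2^2(\law(Y'),\nu_j)\le\frac{\lambda_j}2W_2^2(\xi_j,\nu_j)-\E\langle p(Y),Y'-Y\rangle+\frac{\lambda_j}2\|Y'-Y\|^2.\]
With the minimality of $\xi_j$, this shows that $p\in\partial^-_{h^2}V(\xi_j)$. Choose a measurable selection $v(x)\in F(x,\xi_j)$ minimizing $\langle p(x),\cdot\rangle$. By \eqref{eq:HJ},
\[\lambda_j\E\langle X_0-Y,v(Y)\rangle=\HF(\xi_j,p)\le-G(\xi_j)+Ch^2.\]

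If $j<N$, apply Lemma \ref{lem:track}(1) with $u_t=v(Y)$, and set $\mu^N_{jh+t}=\law(X_t)$ for $t\le h$. We have $\|\dot X_t-v(Y)\|\le4L\|X_t-Y\|$ and $\|X_t-X_0\|\le Ch$. So $f(t)=\frac12\|X_t-Y\|^2$ satisfies
\[f'(t)\le\E\langle X_0-Y,v(Y)\rangle+8Lf(0)+Ch.\]
Integrate, and use $\Phi_{j+1}(\nu_{j+1})\le V(\xi_j)+\lambda_{j+1}f(h)$ and $\lambda_{j+1}(1+8Lh)=\lambda_j$. The result is
\[\Phi_{j+1}(\nu_{j+1})\le\Phi_j(\nu_j)-\frac{h\,G(\xi_j)}{1+8Lh}+C\sqrt N\,h^2.\]
Since $\Phi_0(\nu)\le V(\nu)$, summation gives, for every $j\le N$,
\[V(\xi_j)+\frac{\lambda_j}2W_2^2(\xi_j,\nu_j)+\frac h{1+8Lh}\sum_{i<j}G(\xi_i)\le V(\nu)+\frac C{\sqrt N}.\]
In particular $\max_jW_2(\xi_j,\nu_j)\to0$ as $N\to\infty$. By Lemma \ref{lem:comp}(1), a subsequence of $\mu^N$ converges to some $\mu\in\adm_T(\nu)$, and then $\xi_{\lfloor t/h\rfloor}\to\mu_t$ for every $t$. Lower semicontinuity and Fatou's lemma give the inequality on $[0,T]$. To obtain it on $[0,\infty)$, let $T\to\infty$ and pass to the limit in the same way along a diagonal subsequence.

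(2) Fix $h>0$. Define $y_0=V(\nu)$ and $y_{j+1}+h\varphi(y_{j+1})=y_j$. From a point of $\{V\le y_j\}$, the trajectory given by (1) stays in this set. It meets $\{V\le y_{j+1}\}$ by time $h$, since otherwise
\[V(\mu_h)+\int_0^h\varphi(V(\mu_s))\d s>y_{j+1}+h\varphi(y_{j+1})=y_j.\]
Restart at such a time. Do this $\lceil h^{-2}\rceil$ times, and then follow a trajectory from (1) forever. We obtain $\mu^h\in\adm(\nu)$ with $V(\mu^h_t)\le y_{\lfloor t/h\rfloor}$ for $t\le1/h$. As $h\to0$, the implicit Euler values $y_{\lfloor t/h\rfloor}$ converge to $y(t;V(\nu))$. Lemma \ref{lem:comp}(1), a diagonal argument and the lower semicontinuity of $V$ complete the proof.
\end{proof}

\end{document}
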